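# Damped Sensitivity for Differentially Private Multi-Way Joins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smooth sensitivity is the usual benchmark for releasing the size of a join under tuple-level $\varepsilon$-differential privacy. Its efficient substitute, residual sensitivity, can have an error larger by a factor of order $(1/\varepsilon)^{n_P-1}$, where $n_P$ is the number of private relations in the join. We reduce this factor to $9\ln(110/\varepsilon)$ in root-mean-square error, for every $0<\varepsilon\le 10$ and every multi-way join, self-joins included. The factor depends on neither the query nor the data. The mechanism is biased, and for a fixed query it runs in time polynomial in the database size and $1/\varepsilon$. We also prove a matching lower bound, under randomized Gap-ETH and set semantics, for a star join with three private relations. If the exponent of the running time does not depend on $\varepsilon$, then every mechanism for this query loses a factor $\Omega(\log(1/\varepsilon))$, and every unbiased one loses $(1/\varepsilon)^{\Omega(1)}$.

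**Keywords:** differential privacy, join, smooth sensitivity, convex optimization

## 1 INTRODUCTION

An auditor holds a public table of shipments and three confidential watch lists, and wishes to publish how many shipments involve only listed parties:

```
SELECT count(*)
FROM Shipment, Seller, Buyer, Carrier
WHERE Shipment.A = Seller.A AND Shipment.B = Buyer.B
  AND Shipment.C = Carrier.C
```

One entry of a list may account for many shipments. A differentially private (DP) answer is therefore useful only if its noise adapts to the instance.

Dong and Yi [7] judge such mechanisms by utility, efficiency, and ease of integration with a database system. Their standard for utility is the smooth sensitivity mechanism [16]. We say that a mechanism has *ratio* $\rho$ if its root-mean-square error is at most $\rho$ times that of the smooth sensitivity mechanism on every instance. This paper asks how small the ratio of an efficient mechanism can be.

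### 1.1 Previous Work

*Smooth sensitivity.* Nissim, Raskhodnikova and Smith [16] scale the noise to the smallest upper bound on local sensitivity that changes by at most a factor $e^{\beta}$ between neighboring instances. We take $\beta=\varepsilon/10$. For joins over $N$ tuples, [7] computes this bound in time $N^{O(\log N)}$ when $\beta$ is fixed.

*Residual sensitivity.* Improving on elastic sensitivity [12], Dong and Yi [7] introduced residual sensitivity for self-join-free queries. It is computed from a constant number of aggregate queries. Their main result [7, Theorems 4.14 and 5.3] is a polynomial-time mechanism with ratio

$$\left(\frac{2(n_P-1)}{\beta e^{1-\beta}}\right)^{n_P-1}. \tag{1}$$

They later covered self-joins, with the same dependence on $\beta$ [8]. Recent work still uses residual sensitivity as the tightest efficient smooth bound for joins [18].

*Down sensitivity.* Other mechanisms compete with the *down sensitivity* $DS$, the largest number of results that contain one existing private tuple. With constant probability, the recursive mechanism [5], R2T [6] and the shifted inverse mechanism [10] have error $DS/\varepsilon$ times logarithmic factors in the data or in a public bound on it. The journal version of [6] reduces these factors to a double logarithm. Since $DS$ can be far below smooth sensitivity, these guarantees are better than ours on some instances. They do not give a ratio that is independent of the data.

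### 1.2 Our Proposal: Damped Sensitivity

We let every private tuple be *damped* to a weight below 1, at a price. One convex program over the dampings defines a sensitivity measure, and a second defines a stable substitute for the count. Adding noise to the substitute gives an $\varepsilon$-DP mechanism, for $0<\varepsilon\le10$, with the following properties.

1. **Utility.** The ratio is at most $9\ln(110/\varepsilon)$ for every multi-way join (Theorem 5.2). The dependence on $n_P$ in (1) disappears, and the dependence on $1/\varepsilon$ becomes logarithmic.
2. **Efficiency and integration.** For a fixed query, the time is polynomial in $N$ and $1/\varepsilon$. Without self-joins, the mechanism evaluates weighted versions of the queries used in [7], together with their gradients, $\tilde O(\varepsilon^{-4})$ times (Theorem 4.8).
3. **Optimality.** Assume randomized Gap-ETH, let relations be sets, and fix any $c\ge1$. For the auditor's query, every $O(N^c)$-time mechanism has ratio $\Omega(\log(1/\varepsilon))$, and every unbiased one has ratio $(1/\varepsilon)^{\Omega(1)}$. The implied constants depend on $c$ (Theorem 5.4).

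Unlike the mechanism of [7], ours is biased, and the bias is counted in its error. Item 3 shows that bias is necessary for an improvement of this size.

| | (1), $n_P=2$ | (1), $n_P=3$ | (1), $n_P=5$ | This paper, any $n_P$ |
|---|---|---|---|---|
| $\varepsilon=1$ | 8.1 | 264 | $1.1\times10^6$ | 42.3 |
| $\varepsilon=0.1$ | 74 | $2.2\times10^4$ | $7.8\times10^9$ | 63.0 |

*Table 1: Guaranteed ratios, rounded. Both bounds depend only on public parameters, so one can always run the mechanism with the smaller bound.*

Our contribution is theoretical, and we report no experiments. Section 2 discusses related techniques and Section 3 fixes notation. Section 4 constructs the mechanism, and Section 5 proves the upper and lower bounds on the ratio.

## 2 RELATED WORK

Replacing a query by a more stable substitute is the idea behind Lipschitz extensions and truncation [3, 6, 14]. The papers [3, 14] also apply smooth sensitivity to a modified query. Scaling down tuple weights to stabilize a join appears in wPINQ [17], which uses a fixed rule for the weights.

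The closest technique is the recursive mechanism of Chen and Zhou [5]. It obtains a smooth noise scale by trading the number of removed individuals against the sensitivity that remains. Our sensitivity measure is a multiplicative, continuous version of this trade-off. The quantity we trade against is a weighted form of the maximum boundaries of [7], which are related to the second-order local sensitivity of Karwa et al. [13]. The new ingredients are the joint convex program that defines the substitute, and the analysis of its minimizer and its bias (Lemmas 4.4 and 4.6).

Smooth sensitivity is known to be NP-hard to compute for some functions [13, 16]. Such results do not restrict mechanisms that never compute it. Our lower bound applies to arbitrary mechanisms. It combines the standard group privacy argument with a theorem of Chalermsook et al. [4].

## 3 PRELIMINARIES

### 3.1 Multi-way Joins

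Let $q:=R_1(\mathbf x_1)\bowtie\cdots\bowtie R_n(\mathbf x_n)$, where relation names may repeat and all attributes share one domain. As in [7], relations are sets. Let $P\subseteq[n]$ index the atoms whose relation is private, and let $n_P=|P|\ge1$. The instance has $N$ tuples in total.

The public relations never change, so we identify an instance $\mathbf I$ with its set of private tuples, each tagged with its relation name. We write $\mathbf I+t$ for $\mathbf I\cup\{t\}$.

Let $\mathcal V$ be the set of valuations of all variables of $q$ that satisfy the public atoms. For $\nu\in\mathcal V$, let $\sigma(\nu)$ be the set of tuples to which $\nu$ maps the private atoms. Then $1\le|\sigma(\nu)|\le n_P$ and

$$q(\mathbf I)=\{\nu\in\mathcal V:\sigma(\nu)\subseteq\mathbf I\}.$$

If $\mathcal V=\emptyset$, the count is publicly known to be 0 and we release it exactly. We assume from now on that $\mathcal V\neq\emptyset$.

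For $E\subseteq[n]$, let $\bar E=[n]-E$. The *maximum boundary* $T_E(\mathbf I)$ of [7] is obtained by joining the atoms in $E$, grouping by the variables they share with the atoms in $\bar E$, and taking the size of the largest group. By convention $T_\emptyset=1$.

Running times treat $q$ as fixed, and $\tilde O$ hides factors polylogarithmic in $N$ and $1/\varepsilon$. Our algorithm is described with exact real arithmetic, including $\exp$ and $\ln$, and exact sampling of the noise.

### 3.2 Differential Privacy

The distance $d(\mathbf I,\mathbf I')$ is the least number of insertions, deletions and changes of private tuples that turn $\mathbf I$ into $\mathbf I'$. Instances at distance 1 are *neighbors*. A mechanism $\mathcal M$ is $\varepsilon$-DP [9] if $\Pr[\mathcal M(\mathbf I)\in Y]\le e^{\varepsilon}\Pr[\mathcal M(\mathbf I')\in Y]$ for all neighbors and all measurable $Y$. At distance $k$ the same inequality holds with $e^{k\varepsilon}$; this is *group privacy*. The error of $\mathcal M$ is

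$$\operatorname{Err}(\mathcal M,\mathbf I)=\sqrt{\mathbb E\big[(\mathcal M(\mathbf I)-|q(\mathbf I)|)^2\big]}.$$

Throughout, $0<\varepsilon\le10$ and $\beta=\varepsilon/10\le1$.

### 3.3 Smooth Sensitivity and Noise Calibration

The local sensitivity $LS_q(\mathbf I)$ is the largest difference between $|q(\mathbf I)|$ and the count on a neighbor. Put

$$LS_q^{(k)}(\mathbf I)=\max_{d(\mathbf I,\mathbf I')\le k}LS_q(\mathbf I'),\qquad SS_q(\mathbf I)=\max_{k\ge0}e^{-\beta k}LS_q^{(k)}(\mathbf I).$$

Let $Z$ have density proportional to $1/(1+z^4)$. It has mean 0 and variance 1.

**Lemma 3.1** ([16]; see [7, Section 3.5]). *Let $h$ and $b\ge0$ be real functions such that $|h(\mathbf I)-h(\mathbf I')|\le b(\mathbf I)$ and $b(\mathbf I)\le e^\beta b(\mathbf I')$ for all neighbors. Then releasing $h(\mathbf I)+b(\mathbf I)Z/\beta$ is $\varepsilon$-DP.*

The smooth sensitivity mechanism takes $h=|q|$ and $b=SS_q$. Thus $\mathcal M$ has **ratio** $\rho$ if $\operatorname{Err}(\mathcal M,\mathbf I)\le\rho\, SS_q(\mathbf I)/\beta$ on every instance, for every content of the public relations.

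### 3.4 Multiplicative Weights

Let $K=\{\mathbf u\in\mathbb R^m_{\ge0}:\sum_t u_t\le L\}$. The regret bound for multiplicative weights [1], with the $m+1$ vertices of $K$ as experts, gives the following.

**Lemma 3.2.** *Let $0<\eta\le L$. There is a deterministic algorithm that, in round $j$, proposes a point $\mathbf u^j\in K$ and then receives an arbitrary vector $\xi^j$ with $\|\xi^j\|_\infty\le4$. It takes $O(m)$ time per round. After $O(L^2\eta^{-2}\log(m+2))$ rounds, for every $\mathbf v\in K$ some round $j$ satisfies $\langle\xi^j,\mathbf u^j-\mathbf v\rangle\le\eta$.*

## 4 DAMPED SENSITIVITY

The construction has two parameters:

$$\ell=1+\ln\frac4\beta>2.3,\qquad \alpha=\frac{\beta}{4\ell}.$$

### 4.1 Dampings and Loads

A *damping* of $\mathbf I$ is a vector $\mathbf u\in\mathbb R_{\ge0}^{\mathbf I}$. It gives tuple $t$ the weight $e^{-u_t}$. Write $\mathbf u(X)=\sum_{t\in X}u_t$ and $\|\mathbf u\|=\mathbf u(\mathbf I)$. For $t\notin\mathbf I$, let $(\mathbf u,x)$ be the damping of $\mathbf I+t$ that extends $\mathbf u$ by $u_t=x$.

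**Definition 4.1** (Weighted count and load). For a finite set $S$ of private tuples, which need not belong to $\mathbf I$, let

$$D_{\mathbf I,S}(\mathbf u)=\sum_{\nu\in\mathcal V:\ S\subseteq\sigma(\nu)\subseteq\mathbf I\cup S}e^{-\mathbf u(\sigma(\nu)\setminus S)}.$$

The *weighted count* and the *load* are

$$F_{\mathbf I}(\mathbf u)=D_{\mathbf I,\emptyset}(\mathbf u),\qquad \Lambda_{\mathbf I}(\mathbf u)=\max_{S\ne\emptyset}\ e^{1-|S|}D_{\mathbf I,S}(\mathbf u).$$

The function $D_{\mathbf I,S}$ vanishes if $|S|>n_P$. Otherwise it is a sum of at most $(N+n)^n$ terms $e^{-\mathbf u(X)}$ with $X\subseteq\mathbf I$. So the maximum is over finitely many distinct functions, and $\Lambda_{\mathbf I}\le(N+n)^n$.

For $s\in\mathbf I$, the total weight of the results containing $s$ is

$$\deg_s(\mathbf u)=e^{-u_s}D_{\mathbf I,\{s\}}(\mathbf u)=-\frac{\partial F_{\mathbf I}}{\partial u_s}(\mathbf u).$$

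**Lemma 4.2.** *For every instance $\mathbf I$, damping $\mathbf u$ and tuple $t\notin\mathbf I$:*

- *(a) $\Lambda_{\mathbf I}\ge e^{-n}$, and $\ln\Lambda_{\mathbf I}$ is continuous and convex.*
- *(b) $\deg_s(\mathbf u)\le\Lambda_{\mathbf I}(\mathbf u)$ for all $s\in\mathbf I$.*
- *(c) $F_{\mathbf I}(\mathbf u)\le F_{\mathbf I+t}(\mathbf u,x)$ and $\Lambda_{\mathbf I}(\mathbf u)\le\Lambda_{\mathbf I+t}(\mathbf u,x)$ for all $x\ge0$.*
- *(d) $F_{\mathbf I+t}(\mathbf u,\ell)\le F_{\mathbf I}(\mathbf u)+\frac\beta4\Lambda_{\mathbf I}(\mathbf u)$ and $\Lambda_{\mathbf I+t}(\mathbf u,\ell)\le(1+\frac\beta4)\Lambda_{\mathbf I}(\mathbf u)$.*

*Proof.* Taking $S=\sigma(\nu)$ for any $\nu\in\mathcal V$ gives $D_{\mathbf I,S}\ge1$, so $\Lambda_{\mathbf I}\ge e^{-n}$. The logarithm of a nonempty sum of exponentials of linear functions is continuous and convex, and so is a finite maximum of such logarithms. This proves (a). For (b), take $S=\{s\}$.

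Separating the valuations that use $t$ from those that do not, we have

$$D_{\mathbf I+t,S}(\mathbf u,x)=\begin{cases}D_{\mathbf I,S}(\mathbf u)+e^{-x}D_{\mathbf I,S+t}(\mathbf u),&t\notin S,\\ D_{\mathbf I,S}(\mathbf u),&t\in S.\end{cases}\tag{2}$$

This gives (c). For $t\notin S$, the definition of the load gives $D_{\mathbf I,S+t}(\mathbf u)\le e^{|S|}\Lambda_{\mathbf I}(\mathbf u)$. Put $x=\ell$ in (2). With $S=\emptyset$, the weighted count grows by at most $e^{-\ell}\Lambda_{\mathbf I}(\mathbf u)$. With $S\neq\emptyset$, the term $e^{1-|S|}D_{\mathbf I,S}$ grows by at most $e^{1-\ell}\Lambda_{\mathbf I}(\mathbf u)$. Since $e^{1-\ell}=\beta/4$, (d) follows. □

Double counting and (b) give, for any two dampings $\mathbf u,\mathbf v$ of $\mathbf I$,

$$\sum_{\nu\in q(\mathbf I)}\mathbf u(\sigma(\nu))\,e^{-\mathbf v(\sigma(\nu))}=\sum_{s\in\mathbf I}u_s\deg_s(\mathbf v)\le\|\mathbf u\|\,\Lambda_{\mathbf I}(\mathbf v).\tag{3}$$

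### 4.2 The Damped Count and Its Sensitivity

Part (d) says that a new tuple is nearly harmless once it is damped by $\ell$. We set the price of damping so that this costs a factor $e^{\alpha\ell}=e^{\beta/4}$.

**Definition 4.3.** Let

$$\Phi_{\mathbf I}(\mathbf u)=e^{\alpha\|\mathbf u\|}\Lambda_{\mathbf I}(\mathbf u),\qquad H_{\mathbf I}(\mathbf u)=F_{\mathbf I}(\mathbf u)+\frac{\Phi_{\mathbf I}(\mathbf u)}{\alpha}.$$

The *damped sensitivity* and the *damped count* are

$$\tau(\mathbf I)=\min_{\mathbf u\ge0}\Phi_{\mathbf I}(\mathbf u),\qquad g(\mathbf I)=\min_{\mathbf u\ge0}H_{\mathbf I}(\mathbf u).$$

By Lemma 4.2(a), $\ln\Phi_{\mathbf I}$ and $H_{\mathbf I}$ are continuous and convex, and they tend to infinity with $\|\mathbf u\|$. Both minima are therefore attained, and $\tau(\mathbf I)>0$. We drop the subscript $\mathbf I$ when it is clear.

The two programs may have different minimizers. The key fact is that a minimizer of $H$ nearly minimizes $\Phi$, however large the count is.

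**Lemma 4.4.** *If $\mathbf u^*$ minimizes $H_{\mathbf I}$, then $\Phi_{\mathbf I}(\mathbf u^*)\le e^{1/e}\tau(\mathbf I)$.*

*Proof.* Let $\mathbf v$ minimize $\Phi$, and put $\kappa=\ln(\Phi(\mathbf u^*)/\tau(\mathbf I))$. For $\lambda\in[0,1]$, let $\mathbf u_\lambda=(1-\lambda)\mathbf u^*+\lambda\mathbf v$. Convexity of $\ln\Phi$ gives

$$\Phi(\mathbf u_\lambda)\le e^{-\lambda\kappa}\Phi(\mathbf u^*).$$

By (3) and the inequality $xe^{-\alpha x}\le1/(e\alpha)$,

$$\frac{d}{d\lambda}F(\mathbf u_\lambda)\Big|_{\lambda=0}=\sum_s(u^*_s-v_s)\deg_s(\mathbf u^*)\le\|\mathbf u^*\|e^{-\alpha\|\mathbf u^*\|}\Phi(\mathbf u^*)\le\frac{\Phi(\mathbf u^*)}{e\alpha}.$$

Hence, as $\lambda\to0^+$,

$$0\le H(\mathbf u_\lambda)-H(\mathbf u^*)\le\lambda\,\frac{\Phi(\mathbf u^*)}{\alpha}\Big(\frac1e-\kappa\Big)+o(\lambda).$$

This forces $\kappa\le1/e$. □

**Lemma 4.5.** *For every $t\notin\mathbf I$,*

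$$\tau(\mathbf I)\le\tau(\mathbf I+t)\le e^{\beta/2}\tau(\mathbf I),\qquad g(\mathbf I)\le g(\mathbf I+t)\le g(\mathbf I)+3.95\,\ell\,\tau(\mathbf I).$$

*Proof.* By Lemma 4.2(c), restricting a damping of $\mathbf I+t$ to $\mathbf I$ increases neither $\Phi$ nor $H$. This gives both lower bounds.

By Lemma 4.2(d), every $\mathbf u$ satisfies

$$\Phi_{\mathbf I+t}(\mathbf u,\ell)\le e^{\beta/4}(1+\beta/4)\Phi_{\mathbf I}(\mathbf u)\le e^{\beta/2}\Phi_{\mathbf I}(\mathbf u),$$

which gives the upper bound on $\tau(\mathbf I+t)$.

Now let $\mathbf u^*$ minimize $H_{\mathbf I}$, and evaluate $H_{\mathbf I+t}$ at $(\mathbf u^*,\ell)$. We have $\Lambda\le\Phi$, and $e^{\beta/2}-1\le0.65\beta$ for $\beta\le1$. Therefore

$$g(\mathbf I+t)-g(\mathbf I)\le\Big(\frac\beta4+\frac{e^{\beta/2}-1}{\alpha}\Big)\Phi_{\mathbf I}(\mathbf u^*)\le(0.25+2.6\,\ell)\,e^{1/e}\,\tau(\mathbf I),$$

where the last step uses Lemma 4.4. Since $e^{1/e}<1.45$ and $\ell>2.3$, this is at most $3.95\,\ell\,\tau(\mathbf I)$. □

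### 4.3 Bias of the Damped Count

We next show that $g$ is close to the true count. The proof never uses the number of tuples in a result, which is why $n_P$ does not appear in the ratio.

**Lemma 4.6.** $\ |q(\mathbf I)|-2\Lambda_{\mathbf I}(\mathbf 0)/\alpha\ \le\ g(\mathbf I)\ \le\ |q(\mathbf I)|+\Lambda_{\mathbf I}(\mathbf 0)/\alpha$.

*Proof.* The right-hand side equals $H(\mathbf 0)$, which proves the upper bound. For the lower bound it suffices to bound $H(\mathbf u)$ when $U=\|\mathbf u\|>0$. Write $x_\nu=\mathbf u(\sigma(\nu))$, so that

$$|q(\mathbf I)|-F(\mathbf u)=\sum_{\nu\in q(\mathbf I)}(1-e^{-x_\nu}).$$

Call $\nu$ *heavy* if $x_\nu>\alpha U/2$, and *light* otherwise.

By (3) with $\mathbf v=\mathbf 0$, we have $\sum_\nu x_\nu\le U\Lambda(\mathbf 0)$. So there are at most $2\Lambda(\mathbf 0)/\alpha$ heavy results, and each contributes at most 1.

A light result contributes $1-e^{-x_\nu}\le x_\nu\le e^{\alpha U/2}x_\nu e^{-x_\nu}$. By (3) with $\mathbf v=\mathbf u$, the light results together contribute at most

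$$e^{\alpha U/2}\,U\Lambda(\mathbf u)=Ue^{-\alpha U/2}\,\Phi(\mathbf u)\le\frac{2}{e\alpha}\Phi(\mathbf u)\le\frac{\Phi(\mathbf u)}\alpha.$$

Thus $|q(\mathbf I)|-F(\mathbf u)\le2\Lambda(\mathbf 0)/\alpha+\Phi(\mathbf u)/\alpha$. Equivalently, $H(\mathbf u)\ge|q(\mathbf I)|-2\Lambda(\mathbf 0)/\alpha$. □

### 4.4 Computing and Releasing the Damped Count

For a self-join-free query, the residual sensitivity mechanism evaluates $|q(\mathbf I)|$ and $T_{\bar E}(\mathbf I)$ for all nonempty $E\subseteq P$. These are AJAR queries. Let $w\ge1$ bound their widths. Each can then be evaluated in $\tilde O(N^w)$ time, also when the tuples carry nonnegative weights [11].

**Lemma 4.7.** *A deterministic algorithm computes $\hat\tau(\mathbf I)$ and $\hat g(\mathbf I)$ such that*

$$\tau(\mathbf I)\le\hat\tau(\mathbf I)\le\min\{e^{\beta/2}\tau(\mathbf I),\ \Lambda_{\mathbf I}(\mathbf 0)\},\qquad g(\mathbf I)\le\hat g(\mathbf I)\le g(\mathbf I)+\frac{\tau(\mathbf I)}{20}.$$

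*It takes $\tilde O(\varepsilon^{-4}N^{c_q})$ time, where $c_q$ depends only on $q$. Without self-joins one can take $c_q=w$.*

*Proof.* We have $\Phi(\mathbf u)\ge e^{\alpha\|\mathbf u\|-n}$. By Lemma 4.4, the minimizers of both programs satisfy $\Phi\le2\tau\le2(N+n)^n$. They therefore lie in the set $K$ of Lemma 3.2, with

$$L=\frac{n+\ln(2(N+n)^n)}{\alpha}.$$

We run that algorithm twice with $\eta=\alpha/40$. Each run has $O(\alpha^{-4}\log^3N)=\tilde O(\varepsilon^{-4})$ rounds.

If $S$ attains the maximum in $\Lambda(\mathbf u)$, then $\zeta(\mathbf u)=\alpha\mathbf 1+\nabla\ln D_{\mathbf I,S}(\mathbf u)$ is a subgradient of $\ln\Phi$ at $\mathbf u$. The entries of $\nabla\ln D_{\mathbf I,S}$ lie in $[-1,0]$, so $\|\zeta(\mathbf u)\|_\infty\le1$.

*First run.* Use $\xi^j=\zeta(\mathbf u^j)$. Applying Lemma 3.2 to a minimizer of $\Phi$, some round has $\ln\Phi(\mathbf u^j)-\ln\tau\le\eta\le\beta/2$. Let $\hat\tau$ be the least value of $\Phi$ at $\mathbf 0,\mathbf u^1,\mathbf u^2,\dots$. Since $\Phi(\mathbf 0)=\Lambda(\mathbf 0)$, it has the required bounds.

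*Second run.* Use

$$\xi^j=\begin{cases}\zeta(\mathbf u^j),&\Phi(\mathbf u^j)>2\hat\tau,\\[2pt] \big(\alpha\nabla F(\mathbf u^j)+\Phi(\mathbf u^j)\zeta(\mathbf u^j)\big)/\hat\tau,&\text{otherwise.}\end{cases}$$

In the second case $\xi^j$ is a subgradient of $\alpha H/\hat\tau$. Its entries are at most 4 in absolute value, because $\|\nabla F\|_\infty\le\Lambda\le\Phi\le2\hat\tau$ at $\mathbf u^j$.

Let $\mathbf u^*$ minimize $H$, and take a round with $\langle\xi^j,\mathbf u^j-\mathbf u^*\rangle\le\eta$. If this round were in the first case, Lemma 4.4 would give

$$\langle\xi^j,\mathbf u^j-\mathbf u^*\rangle\ge\ln\Phi(\mathbf u^j)-\ln\Phi(\mathbf u^*)>\ln2-1/e>\eta.$$

So it is in the second case, and $H(\mathbf u^j)-g\le\eta\hat\tau/\alpha=\hat\tau/40\le\tau/20$. Set $\hat g=\min_jH(\mathbf u^j)$.

*Cost of a round, in general.* Applying to $S$ a permutation of the domain that fixes every value in the database leaves $D_{\mathbf I,S}$ unchanged. So it suffices to try sets of at most $n_P$ tuples over the values in the database and a constant number of further values. There are polynomially many such sets. For each, and for $S=\emptyset$, we obtain $D_{\mathbf I,S}$ and its gradient by listing $q(\mathbf I\cup S)$.

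*Cost of a round, without self-joins.* Here $D_{\mathbf I,S}=0$ unless $S$ has one tuple from each relation in some $E\subseteq P$, and these tuples agree on their common variables. In that case $D_{\mathbf I,S}(\mathbf u)$ is the total weight of the group selected by $S$ in the join of the atoms in $\bar E$. Every group is selected by some such $S$. Hence

$$\Lambda_{\mathbf I}(\mathbf u)=\max_{\emptyset\ne E\subseteq P}e^{1-|E|}\,T_{\bar E}(\mathbf I;\mathbf u),$$

where $T_{\bar E}(\mathbf I;\mathbf u)$ is $T_{\bar E}(\mathbf I)$ with `COUNT(*)` replaced by the sum of the products of the tuple weights. Public tuples have weight 1. These queries give the load and a maximizing $S$ in $\tilde O(N^w)$ time. Within the same time, $F$ and this $D_{\mathbf I,S}$ are evaluated by additions and multiplications of weights. By the Baur–Strassen theorem [2], computing all their partial derivatives costs only a constant factor more. □

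The mechanism releases

$$\mathcal M(\mathbf I)=\hat g(\mathbf I)+\frac{\hat\tau(\mathbf I)}{\alpha}\,Z.\tag{4}$$

**Theorem 4.8.** *For every multi-way join and every $0<\varepsilon\le10$, the mechanism (4) is $\varepsilon$-DP, runs in the time stated in Lemma 4.7, and satisfies*

$$\operatorname{Err}(\mathcal M,\mathbf I)\le\frac{9\,\ell\,\Lambda_{\mathbf I}(\mathbf 0)}{\beta}.$$

*Proof.* Let $\mathbf I,\mathbf I'$ be neighbors and $\mathbf J=\mathbf I\cap\mathbf I'$. Each of $\mathbf I,\mathbf I'$ is either $\mathbf J$ or $\mathbf J$ plus one tuple. Lemmas 4.5 and 4.7, together with $e^{1/2}/20<0.05\,\ell$, give

$$\hat\tau(\mathbf I),\hat\tau(\mathbf I')\in\big[\tau(\mathbf J),\,e^\beta\tau(\mathbf J)\big],\qquad \hat g(\mathbf I),\hat g(\mathbf I')\in\big[g(\mathbf J),\,g(\mathbf J)+4\ell\,\tau(\mathbf J)\big].$$

So Lemma 3.1 applies with $h=\hat g$ and $b=4\ell\hat\tau$. Since $4\ell/\beta=1/\alpha$, the resulting mechanism is (4).

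By Lemmas 4.6 and 4.7, the bias is at most $2\Lambda_{\mathbf I}(\mathbf 0)/\alpha$ in absolute value, and the standard deviation is at most $\Lambda_{\mathbf I}(\mathbf 0)/\alpha$. The error is thus at most $\sqrt5\,\Lambda_{\mathbf I}(\mathbf 0)/\alpha=4\sqrt5\,\ell\,\Lambda_{\mathbf I}(\mathbf 0)/\beta$, and $4\sqrt5<9$. □

### 4.5 Extensions

*Selections.* Conditions of the form $x\ne y$, as used in graph pattern counting, are handled by removing the violating valuations from $\mathcal V$. These conditions are invariant under permutations of the domain, so the general algorithm of Lemma 4.7 still applies. The privacy and error proofs, including that of Theorem 5.2 below, are unchanged.

*Acyclic joins in near-linear time.* The width $w$ may exceed 1 even when $q$ is acyclic. Suppose that $q$ is acyclic and self-join-free, and that all admissible instances have at most $\bar N$ tuples for a public $\bar N$. We can then avoid the queries $T_{\bar E}$ by redefining

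$$\Lambda_{\mathbf I}(\mathbf u)=\max\Big\{1,\ \max_{s\in\mathbf I}\deg_s(\mathbf u)\Big\},\qquad \ell=1+\ln\frac{4\bar N^{n-1}}{\beta},$$

with $\alpha=\beta/(4\ell)$ as before.

Parts (a)–(c) of Lemma 4.2 are immediate for this load. For (d), a new tuple creates at most $\bar N^{n-1}$ results, each of weight at most $e^{-\ell}$. So $F$ and every degree, including that of the new tuple, grow by at most $\beta/4\le\frac\beta4\Lambda_{\mathbf I}(\mathbf u)$.

Apart from the cost of a round, Sections 4.2–4.4 use only Lemma 4.2, the bounds $\ell>2.3$ and $\Lambda\le(N+n)^n$, and a subgradient of $\ln\Lambda$ with entries in $[-1,0]$. All of these remain available. A round now needs only $F$, its gradient, and the gradient of one $\deg_s$. The last function is the weighted count with the relation of $s$ restricted to $\{s\}$. Each takes $\tilde O(N)$ time for an acyclic join. This proves the following.

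**Corollary 4.9.** *For an acyclic self-join-free query with a public size bound $\bar N$, and $0<\varepsilon\le10$, there is an $\varepsilon$-DP mechanism that runs in time $\varepsilon^{-4}N\operatorname{polylog}(\bar N/\beta)$ and has error at most $9\ln(11\bar N^{n-1}/\beta)\max\{1,DS(\mathbf I)\}/\beta$.*

Error bounds of this form are known [5, 6, 10]. The point of the corollary is its running time, which does not depend on the size of the join result.

## 5 ANALYTICAL COMPARISONS

We return to the load of Definition 4.1 and to $\ell=\ln(4e/\beta)$.

### 5.1 Comparison with Smooth Sensitivity

The following lemma adapts [7, Lemma 5.1] to our notation and covers self-joins.

**Lemma 5.1.** $\ \Lambda_{\mathbf I}(\mathbf 0)\le\max_{0\le k<n_P}e^{-k}LS_q^{(k)}(\mathbf I)\le SS_q(\mathbf I)$.

*Proof.* Take $S$ with $1\le|S|\le n_P$, pick $t\in S$, and let $\mathbf J=\mathbf I\cup S$. Every valuation counted by $D_{\mathbf I,S}(\mathbf 0)$ is a result on $\mathbf J$ that uses $t$. Hence

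$$D_{\mathbf I,S}(\mathbf 0)\le|q(\mathbf J)|-|q(\mathbf J\setminus\{t\})|.$$

One of these two neighboring instances is within distance $|S|-1$ of $\mathbf I$: it is $\mathbf J$ if $t\in\mathbf I$, and $\mathbf J\setminus\{t\}$ otherwise. So $D_{\mathbf I,S}(\mathbf 0)\le LS_q^{(|S|-1)}(\mathbf I)$, which gives the first inequality. The second holds because $\beta\le1$. □

**Theorem 5.2** (Main theorem). *For every multi-way join, with any number of private relations, and every $0<\varepsilon\le10$, the $\varepsilon$-DP mechanism (4) satisfies, on every instance,*

$$\operatorname{Err}(\mathcal M,\mathbf I)\le9\ln\frac{110}{\varepsilon}\cdot\frac{SS_q(\mathbf I)}{\beta}.$$

*For a fixed query, it runs in time polynomial in $N$ and $1/\varepsilon$.*

*Proof.* Combine Theorem 4.8 and Lemma 5.1, using $\ell=\ln(40e/\varepsilon)\le\ln(110/\varepsilon)$. □

*Remark.* By Lemma 5.1, the bound also holds when $SS_q$ is replaced by the smooth sensitivity with smoothing parameter 1, however small $\varepsilon$ is.

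### 5.2 Comparison with Residual Sensitivity

The power of $1/\beta$ in (1) is attained, so Theorem 5.2 improves on the residual sensitivity mechanism itself and not only on its analysis. With no bound on global sensitivity, as in [7], residual sensitivity is

$$RS_q(\mathbf I)=\max_{\mathbf s\in\mathbb N^P}\ e^{-\beta\sum_js_j}\ \max_{i\in P}\sum_{E\subseteq P-\{i\}}T_{\overline{E\cup\{i\}}}(\mathbf I)\prod_{j\in E}s_j.$$

Join private relations $R_1(A_1),\dots,R_{n_P}(A_{n_P})$ with a public relation on $A_1,\dots,A_{n_P}$ that holds one tuple. The count is always 0 or 1, so $SS_q\le1$ and our error is at most $9\ln(11/\beta)/\beta$.

On the other hand, $T_{\bar P}=1$. Taking $s_i=0$ and $s_j=\lfloor1/\beta\rfloor$ for $j\ne i$ shows that the residual sensitivity mechanism has error at least $(\lfloor1/\beta\rfloor/e)^{n_P-1}/\beta$.

### 5.3 Comparison with Arbitrary Efficient Mechanisms

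Consider the auditor's query

$$q^\star:=R_1(A)\bowtie R_2(B)\bowtie R_3(C)\bowtie R_4(A,B,C),\qquad P=\{1,2,3\}.$$

A mechanism for $q^\star$ is a randomized algorithm that receives all four relations as input. It is *unbiased* if its expectation equals the count on every instance.

Randomized Gap-ETH asserts that there are constants $\delta_0,\delta_1>0$ with the following property. For 3-CNF formulas with $m$ variables and $O(m)$ clauses, no bounded-error algorithm running in $O(2^{\delta_0m})$ time distinguishes satisfiable formulas from those in which every assignment violates more than a $\delta_1$ fraction of the clauses.

**Theorem 5.3** ([4, Theorem 5.12 in the arXiv version]). *Assume randomized Gap-ETH. There are constants $\delta,r_0>0$ such that, for all integers $k\ge r\ge r_0$, no bounded-error algorithm running in $O_{k,r}(|V(G)|^{\delta\sqrt r})$ time distinguishes graphs $G$ that contain a $k$-clique from graphs with no $K_{r,r}$ subgraph.*

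We also use the Kővári–Sós–Turán theorem [15]. It implies that a graph on $j$ vertices with no $K_{r,r}$ subgraph has at most $r\,j^{2-1/r}$ edges.

**Theorem 5.4.** *Assume randomized Gap-ETH. For every $c\ge1$ there is an integer $r$ such that the following holds for all sufficiently small $\varepsilon$. Let $\mathcal A$ be an $\varepsilon$-DP mechanism for $q^\star$, under set semantics, that runs in $O(N^c)$ time, where the hidden constant may depend on $\varepsilon$. Then:*

1. *$\mathcal A$ does not have ratio $\frac{1}{270r}\ln\frac1\beta$.*
2. *If $\mathcal A$ is unbiased, it does not have ratio $\beta^{-1/(3r)}$.*

*Proof.* Fix $r\ge\max\{r_0,2\}$ with $\delta\sqrt r\ge3c$. In each part we choose an integer $k$, depending only on $\beta$ and $r$, with $\beta k\ge2$. For small $\beta$ this gives $k\ge\max\{r,6\}$. It also gives

$$e^{-\beta j}(k+j)^2\le k^2e^{-\beta j+2j/k}\le k^2\quad\text{for all }j\ge0.\tag{5}$$

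Given a graph $G$, let $R_4$ hold all ordered triples of vertices that form a triangle. Let $\mathbf I$ be the instance whose private relations are empty, and put

$$p=\Pr[\mathcal A(\mathbf I)>k^3/4].$$

This instance has size at most $|V(G)|^3$ and is built in $O(|V(G)|^3)$ time.

We will show that the stated ratio implies $p\ge p_1$ when $G$ has a $k$-clique, and $p\le p_0$ when $G$ has no $K_{r,r}$. Here $p_0<p_1$ depend only on $\beta$ and $r$. A constant number of independent runs of $\mathcal A(\mathbf I)$ then distinguishes the two cases in $O(|V(G)|^{3c})$ time, contradicting Theorem 5.3.

On any instance, inserting, deleting or changing a tuple of $R_1$ alters the count by at most the number of pairs in $R_2\times R_3$ that are adjacent in $G$. The same holds symmetrically for $R_2$ and $R_3$.

*If $G$ has no $K_{r,r}$.* An instance within distance $j$ of $\mathbf I$ has at most $j$ private tuples. Its local sensitivity is therefore at most $2r\,j^{2-1/r}\le2r\,k^{-1/r}(k+j)^2$. By (5) and $k\ge1/\beta$,

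$$|q^\star(\mathbf I)|=0,\qquad SS_{q^\star}(\mathbf I)\le2r\beta^{1/r}k^2.\tag{6}$$

*If $G$ has a $k$-clique.* Let $\mathbf I'$ contain the vertices of the clique in each private relation. Within distance $j$ of $\mathbf I'$, the local sensitivity is at most $(k+j)^2$. The count on $\mathbf I'$ is $k(k-1)(k-2)$. Hence

$$d(\mathbf I,\mathbf I')=3k,\qquad k^3/2\le|q^\star(\mathbf I')|\le k^3,\qquad SS_{q^\star}(\mathbf I')\le k^2.\tag{7}$$

Put $p'=\Pr[\mathcal A(\mathbf I')>k^3/4]$. Group privacy gives $p\ge e^{-30\beta k}p'$. The instance $\mathbf I'$ is used only in the analysis.

*Part 1.* Suppose $\mathcal A$ has ratio $\rho=\frac1{270r}\ln\frac1\beta$, which is at least 1 for small $\beta$. Take $k=\lceil8\rho/\beta\rceil$, so that $8\rho\le\beta k\le9\rho$.

In the clique case, (7) gives $\operatorname{Err}(\mathcal A,\mathbf I')\le\rho k^2/\beta\le k^3/8$. Markov's inequality for the squared error gives $p'\ge3/4$. Therefore

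$$p\ge\tfrac34e^{-270\rho}=\tfrac34\beta^{1/r}=:p_1.$$

In the other case, (6) gives $\operatorname{Err}(\mathcal A,\mathbf I)\le r\beta^{1/r}k^3/4$, so $p\le r^2\beta^{2/r}=:p_0$. For small $\beta$ we have $p_0<p_1$.

*Part 2.* Suppose $\mathcal A$ is unbiased and has ratio $\rho=\beta^{-1/(3r)}$. Take $k=\lceil2/\beta\rceil$, so that $2\le\beta k\le3$.

In the clique case, (7) gives $\mathbb E[\mathcal A(\mathbf I')^2]\le k^6+\rho^2k^6/4\le2\rho^2k^6$. By the Cauchy–Schwarz inequality,

$$k^3/2\le\mathbb E[\mathcal A(\mathbf I')]\le k^3/4+\sqrt{2\rho^2k^6\,p'}.$$

So $p'\ge1/(32\rho^2)$, and $p\ge e^{-90}\beta^{2/(3r)}/32=:p_1$.

In the other case, (6) gives $\operatorname{Err}(\mathcal A,\mathbf I)\le r\rho\beta^{1/r}k^3$, so $p\le16r^2\beta^{4/(3r)}=:p_0$. Again $p_0<p_1$ for small $\beta$. □

*Remark.* For $q^\star$, each query in Lemma 4.7 is one grouped scan of $R_4$, so mechanism (4) runs in $\tilde O(\varepsilon^{-4}N)$ time. Under randomized Gap-ETH, for every fixed $c>1$, the best ratio attainable for $q^\star$ in $O(N^c)$ time is therefore $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$. Theorem 5.4 does not restrict algorithms whose exponent grows with $1/\varepsilon$, and it does not claim that every query is hard.

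## 6 FUTURE WORK

Three questions remain. First, the $\tilde O(\varepsilon^{-4})$ rounds come from a generic method, and a practical implementation would need a faster solver for the two convex programs. Second, it would be useful to characterize the joins that admit a constant ratio with an exponent independent of $\varepsilon$. Third, residual sensitivity extends directly to group-by queries, whereas the damped count is a single number. We do not know whether a logarithmic ratio is possible for vector-valued answers.

## REFERENCES

[1] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing* 8, 2012.

[2] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science* 22, 1983.

[3] J. Blocki, A. Blum, A. Datta, and O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. In *ITCS*, 2013.

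[4] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan. From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. In *FOCS*, 2017. arXiv:1708.04218.

[5] S. Chen and S. Zhou. Recursive mechanism: towards node differential privacy and unrestricted joins. In *SIGMOD*, 2013.

[6] W. Dong, J. Fang, K. Yi, Y. Tao, and A. Machanavajjhala. R2T: instance-optimal truncation for differentially private query evaluation with foreign keys. In *SIGMOD*, 2022. Journal version: *ACM TODS*, 2024, doi:10.1145/3697831.

[7] W. Dong and K. Yi. Residual sensitivity for differentially private multi-way joins. In *SIGMOD*, 2021.

[8] W. Dong and K. Yi. A nearly instance-optimal differentially private mechanism for conjunctive queries. In *PODS*, 2022.

[9] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

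[10] J. Fang, W. Dong, and K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. In *CCS*, 2022.

[11] M. Joglekar, R. Puttagunta, and C. Ré. AJAR: aggregations and joins over annotated relations. In *PODS*, 2016.

[12] N. Johnson, J. Near, and D. Song. Towards practical differential privacy for SQL queries. *PVLDB* 11(5), 2018.

[13] V. Karwa, S. Raskhodnikova, A. Smith, and G. Yaroslavtsev. Private analysis of graph structure. *PVLDB* 4(11), 2011.

[14] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. In *TCC*, 2013.

[15] T. Kővári, V. T. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum* 3, 1954.

[16] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

[17] D. Proserpio, S. Goldberg, and F. McSherry. Calibrating data to sensitivity in private data analysis. *PVLDB* 7(8), 2014.

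[18] M. Sadia, A. Chen, and A. Roy Chowdhury. PIMENTO: a privacy framework for querying text. arXiv:2609.14745, 2026.
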